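\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\sv}{\mathsf s}
\newcommand{\id}{\mathrm{id}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Sharp Rates for Finite Pathwise Adjoint Relations of Scalar Conditional Mean-field FBSDEs with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

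\noindent{\bf Abstract.}
Hao, Wen and Xiong base their maximum principle for scalar conditional mean-field forward-backward SDEs (FBSDEs) on a pathwise relation: the first variation of $Y$ is a combination of the first variation of $X$ and its conditional mean. For this they need the derivative of the drift to be adapted to the Markov chain. We determine what remains of the relation when this adaptedness is dropped, their $C^2$ hypotheses are kept, and the chain is irreducible. Let $e_n$ be the least error when $n$ arbitrary chain-measurable statistics replace the conditional mean. Then $\sum n^re_n<\infty$, with $r=0$ under switching and $r=1$ without it. Along a bounded control adapted to the chain, the exponents are $2$ and $3$. All four statements are exact: every nonincreasing sequence with the same summability is, up to a constant, a lower bound for $e_n$ along an optimal control of some problem with degenerate noise. For time-homogeneous models with nondegenerate additive noise and a variance cost whose optimal control is zero, we find the number of statistics that an exact relation needs. If the regimes differ, but only through a constant drift or the volatility, this number is one for an affine drift and infinite otherwise. For the Bene\v s drift it is two.

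\medskip
\noindent{\bf Key words:} Conditional mean-field FBSDE, regime switching, adjoint equation, lower bound, singular values.

\medskip
\noindent{\bf AMS subject classifications.} 60H10, 93E20, 47B06.

\section{Introduction}

Fix a horizon $T>0$. Let $W$ be a one-dimensional Brownian motion, and let $\alpha$ be an independent irreducible Markov chain on $\{1,\dots,I\}$ with a deterministic initial state. The case $I=1$ means that there is no switching. We write $\mathbb F^W$, $\mathbb F^\alpha$ and $\mathbb F$ for the augmented filtrations of $W$, $\alpha$ and $(W,\alpha)$, and $\wh\xi(s)=\E[\xi(s)|\F^\alpha_{s-}]$.

Hao, Wen and Xiong \cite{HWX} minimize $J(v)=Y^v(0)$ for the scalar system
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX^v&=b(s,X^v,\wh X^v,v,\alpha(s-))\,ds+\sigma(s,X^v,\wh X^v,v,\alpha(s-))\,dW,\\
-dY^v&=f(s,X^v,\wh X^v,Y^v,Z^v,v,\alpha(s-))\,ds-Z^v\,dW-dM^v,\\
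X^v(0)&=x_0,\qquad Y^v(T)=\Phi(X^v(T),\wh X^v(T),\alpha(T)).
\end{aligned}\right.
\end{equation}
Here and below, the letter $M$ denotes a martingale orthogonal to $W$. This term is not written in \cite{HWX}, but it is needed already when $f=0$ and $\Phi$ is a nonconstant function of $\alpha(T)$. It vanishes whenever the equation without it is solvable, in particular when $I=1$.

The argument of \cite{HWX} rests on a pathwise relation between the first-order variations caused by a spike in the control \cite[Lemma 3.4]{HWX}:
\begin{equation}\label{hwx}
Y^{1,\e}(t)=p^0(t)X^{1,\e}(t)+p^1(t)\wh X^{1,\e}(t).
\end{equation}
Because of it, the first adjoint equation is a two-dimensional linear BSDE with no mean-field term. The price, pointed out in \cite[Remark 3.5]{HWX}, is their Assumption 3: along the optimal trajectory, $b_x$, $\sigma_x$ and $b_{xx}$ must be $\mathbb F^\alpha$-adapted. One may hope to remove this restriction by adding components, as \cite{HWX} does at second order with the conditional second moment. This leads to relations
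\begin{equation}\label{nterm}
Y^{1,\e}(t)\approx\pi^0X^{1,\e}(t)+\pi^1\eta^1+\dots+\pi^n\eta^n,
\end{equation}
where the $\pi^k$ do not depend on the spike and the $\eta^k$ are $\F^\alpha_t$-measurable. We ask whether \eqref{nterm} can be exact and, if it cannot, how fast its error decreases with $n$.

In the particle system behind \eqref{sys}, an $\F^\alpha_t$-measurable variable is a number common to all particles. Thus $n$ counts the population statistics that a particle must know, besides its own displacement, to evaluate the change in its continuation cost. A similar question is studied numerically for economies with aggregate shocks \cite{KS,Ahn}.

We recall the closest earlier work. Peng \cite{Peng} proved the global maximum principle, and Hu \cite{Hu} extended it to recursive utilities through the relation $Y^{1,\e}=pX^{1,\e}$. For non-recursive mean-field costs, duality in expectation is enough, and the adjoint equations contain mean-field terms. See Buckdahn, Li and Ma \cite{BLM}, Nguyen, Yin and Nguyen \cite{NYN} for regime switching, and Spille and Stannat \cite{SS} for Brownian common noise. Recursive mean-field costs without switching are treated in \cite{HM,BLLW}. The Lions derivative represents first variations pathwise by an integral operator \cite{BLPR,CCD}, and our Lemma \ref{rep} is a version of that representation. Relation \eqref{hwx} says that the operator has rank at most one. We know of no earlier lower bound for \eqref{nterm} and no earlier sharp rate.

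Our results are as follows.
\begin{enumerate}
\item[(i)] Under the remaining hypotheses of \cite{HWX}, no finite $n$ suffices in general, even if the $\eta^k$ depend nonlinearly on the whole perturbation.
\item[(ii)] The least error is $o(n^{-1})$ with switching and $o(n^{-2})$ without it. Along a bounded $\mathbb F^\alpha$-adapted control it is $o(n^{-3})$ and $o(n^{-4})$. In each case we find exactly which nonincreasing sequences are lower bounds for some problem. In the worst case, therefore, switching costs exactly one power of $n$.
\item[(iii)] For time-homogeneous additive noise, along the zero control, we find the condition that replaces Assumption 3. If the regimes differ, but only through a constant drift or the volatility, Assumption 3 is necessary for a finite relation, already for a variance cost. For the drift $\tanh x$ of the Bene\v s filter \cite{Benes}, it fails and yet two statistics suffice.
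\end{enumerate}
The condition in (iii) asks for a finite-dimensional invariant space, in the spirit of finite-dimensional filters and of finite-dimensional realizations of forward rates \cite{BS}.

Section 2 states the theorems. Section 3 reduces them to the singular values of a random operator, which Sections 4 and 5 bound from above and below. Section 6 treats additive noise, and Section 7 discusses the scope of the results. The Appendix contains the technical estimates.

\section{Main results}

Let $V\subset\R$ be nonempty. A progressive $V$-valued process is an admissible control if $\sup_s\E|v(s)|^8<\infty$. All coefficients are deterministic and Borel. We keep the first two assumptions of \cite{HWX}.

\medskip
\noindent{\bf Assumption 1.} The functions $b,\sigma$ are $C^2$ in $(x,x')$. Their first and second derivatives are bounded, and continuous in $(x,x',v)$. Moreover $|b|+|\sigma|\le L(1+|x|+|x'|+|v|)$.

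\medskip
\noindent{\bf Assumption 2.} The functions $f,\Phi$ are $C^2$ in $(x,x',y,z)$, with derivatives continuous in $(x,x',y,z,v)$. Their Hessians and $f_y,f_z$ are bounded. Moreover $|f_x|+|f_{x'}|\le L(1+|x|+|x'|+|v|)$ and $|f(s,0,0,0,0,v,i)|\le L(1+v^2)$. Replacing $v$ by $v'$ changes $f$ by at most $L(1+|x|+|x'|+|v|+|v'|)|v-v'|$.

\medskip
Fix an admissible control $\bar v$ with states $(\bar X,\bar Y,\bar Z)$, and evaluate all derivatives along it. Let $t\in(0,T)$. A \emph{spike before $t$} replaces $\bar v$ by an admissible control $v$ on a Borel set $E_\e\subset[0,t]$ of measure $\e$. Let $\delta b,\delta\sigma$ be the changes of $b,\sigma$ at $(\bar X,\wh{\bar X})$ when $v$ replaces $\bar v$. The first variation of the state solves
\begin{equation}\label{X1}
dX^{1,\e}=(b_xX^{1,\e}+b_{x'}\wh X^{1,\e}+\delta b\,\one_{E_\e})ds+(\sigma_xX^{1,\e}+\sigma_{x'}\wh X^{1,\e}+\delta\sigma\,\one_{E_\e})dW,
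\end{equation}
with $X^{1,\e}(0)=0$. On $[t,T]$ the variational BSDE of \cite{HWX} contains no adjoint process. It reads
\begin{equation}\label{Y1}
\left\{\begin{aligned}
-dY^{1,\e}&=(f_xX^{1,\e}+f_{x'}\wh X^{1,\e}+f_yY^{1,\e}+f_zZ^{1,\e})ds-Z^{1,\e}dW-dM,\\
Y^{1,\e}(T)&=\Phi_xX^{1,\e}(T)+\Phi_{x'}\wh X^{1,\e}(T).
\end{aligned}\right.
\end{equation}
Write $\E_t=\E[\,\cdot\,|\F^\alpha_t]$ and $\|\xi\|_t=(\E_t\xi^2)^{1/2}$.

\begin{definition}
An $n$-term relation at time $t$ consists of $\pi^0,\dots,\pi^n\in L^2(\F_t)$ and an $\F^\alpha_t$-measurable $\rho\ge0$ with the following property. For every spike before $t$ there are $\F^\alpha_t$-measurable $\eta^1,\dots,\eta^n$ such that
\begin{equation}\label{def}
\Big\|Y^{1,\e}(t)-\pi^0X^{1,\e}(t)-\sum_{k=1}^n\pi^k\eta^k\Big\|_t\le\rho\,\|X^{1,\e}(t)\|_t\quad\text{a.s.}
\end{equation}
The relation is exact if $\rho=0$. We denote by $e_n(t)$ the infimum of $\E\rho$ over all $n$-term relations.
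\end{definition}

Thus \eqref{hwx} gives $e_1(t)=0$ under Assumption 3 of \cite{HWX}. Define the exponent $r$ by the following table.
\begin{center}
\begin{tabular}{l|cc}
 & $I\ge2$ & $I=1$\\ \hline
(A) $\bar v$ is arbitrary & $r=0$ & $r=1$\\
(B) $\bar v$ is bounded and $\mathbb F^\alpha$-adapted & $r=2$ & $r=3$
\end{tabular}
\end{center}

\begin{theorem}\label{rates}
Fix the irreducible chain $\alpha$ and one of the cases {\rm(A)}, {\rm(B)}.

{\rm(i)} Under Assumptions 1 and 2, for every $t\in(0,T)$,
\[
\sum_{n\ge1}n^re_n(t)<\infty .
\]
This remains true if only statistics $\eta^k=\E_t[\phi^kX^{1,\e}(t)]$ are allowed, with $\phi^k$ not depending on the spike.

{\rm(ii)} Let $0<t_0\le t_1<T$, and let $a_1\ge a_2\ge\dots\ge0$ satisfy $\sum n^ra_n<\infty$. There are coefficients satisfying Assumptions 1 and 2 with $V=[-1,1]$, an optimal control $\bar v$ of the chosen case, and $c>0$ such that
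\[
e_n(t)\ge c\,a_n\qquad\text{for all }n\ge1,\ t\in[t_0,t_1].
\]
In case {\rm(B)}, $\bar v=0$ is the only optimal control.
\end{theorem}

Since $e_n(t)$ is nonincreasing in $n$, part (i) gives $e_n(t)=o(n^{-r-1})$. Part (ii) gives, for instance, problems with $e_n(t)\ge c\,n^{-r-1}\log^{-2}(n+1)$.

The examples in (ii) have degenerate noise. The next theorem concerns the nondegenerate, time-homogeneous model
\begin{equation}\label{add}
b=\beta(x,i)+v,\qquad\sigma=\sigma_i>0,\qquad V=[-1,1],\qquad\bar v=0,
\end{equation}
where each $\beta(\cdot,i)$ is $C^2$ with bounded first and second derivatives. Let $P^i_u$ be the transition semigroup generated by $\cL_i=\frac12\sigma_i^2\partial_x^2+\beta(x,i)\partial_x$. Let $\cE$ be the smallest linear space that contains $1$ and $\id(x)=x$ and is invariant under all $P^i_u$. Put $d=\dim\cE-1\in\{1,2,\dots,\infty\}$.

\begin{theorem}\label{exact}
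Consider the model \eqref{add} and any $t\in(0,T)$.

{\rm(i)} If $d<\infty$, there is an exact $d$-term relation for all $f,\Phi$ satisfying Assumption 2. Its coefficients solve a $(d+1)$-dimensional linear BSDE with no mean-field term.

{\rm(ii)} Let $f=(x-x')^2+\kappa|v|\sqrt{1+x^2}$ and $\Phi=0$, with $\kappa$ large enough. Then $\bar v=0$ is the only optimal control, and $e_n(t)>0$ for every $n<d$.

{\rm(iii)} Let $\beta(x,i)=\beta(x)+c_i$, where the pairs $(c_i,\sigma_i)$ are not all equal. Then $d=1$ if $\beta$ is affine, and $d=\infty$ otherwise.

{\rm(iv)} If $\beta(x,i)=\sigma_i^2\tanh x$, then $d=2$.
\end{theorem}

\begin{remark}\label{supp}
In \eqref{add}, the law of $\bar X(t)$ given the chain has full support, by Girsanov's theorem. So in (iii), $\beta$ is affine exactly when Assumption 3 of \cite{HWX} holds. For $dX=\tanh X\,ds+dW$ two statistics suffice. If a constant drift, however small, is added in just one of two regimes, then no finite number suffices for the cost in (ii).
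\end{remark}

\section{First-order expansion}

Fix $t$, and put $H=L^2(\F^W_t)$ and $\G=\F^W_t\vee\F^\alpha_T$. By independence, we identify $L^2(\G)$ with $L^2(\F^\alpha_T;H)$, so that $\langle\xi,\xi'\rangle=\E[\xi\xi'|\F^\alpha_T]$. Then $L^2(\F_t)$ becomes $L^2(\F^\alpha_t;H)$, on which $\|\cdot\|_t$ is the norm of $H$, and $\E[\,\cdot\,|\F_t]$ becomes $\E_t$. For adapted $\xi$ we have $\wh\xi(s)=\E[\xi(s)|\F^\alpha_T]$. Since $W$ is still a Brownian motion given $\F^\alpha_T$, the usual forward estimates hold conditionally on the chain. The letters $c,C$ denote positive deterministic constants that do not depend on $n$.

We write $(g\otimes h)\xi=\langle h,\xi\rangle g$. The singular values of a compact operator $K$ are $\sv_1(K)\ge\sv_2(K)\ge\cdots$. We use the following facts \cite{GK}. The number $\sv_{n+1}(K)$ is the distance from $K$ to the operators of rank at most $n$, the sum $\sum\sv_n(K)$ is the trace norm, and
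\[
\sv_{j+k-1}(K+K')\le\sv_j(K)+\sv_k(K'),\qquad\sv_{j+k-1}(KK')\le\sv_j(K)\,\sv_k(K').
\]

On $[t,T]$, define
\begin{gather*}
dU=U(b_xds+\sigma_xdW),\qquad d\Gamma=\Gamma(f_yds+f_zdW),\qquad U(t)=\Gamma(t)=1,\\
-dp=\big[(b_x+f_y+f_z\sigma_x)p+(\sigma_x+f_z)q+f_x\big]ds-q\,dW-dM,\qquad p(T)=\Phi_x,\\
\ell=f_{x'}+(b_{x'}+f_z\sigma_{x'})p+\sigma_{x'}q.
\end{gather*}
The pair $(p,q)$ is $(p^0,q^0)$ of \cite{HWX}. Introduce the $H$-valued variables
\begin{gather*}
A_T=\E[\Gamma(T)\Phi_{x'}|\G],\qquad A(s)=\E[\Gamma(s)\ell(s)|\G],\\
B(s)=\E[b_x(s)U(s)|\G],\qquad G(s)=\E[U(s)|\G]=1+\int_t^sB(u)\,du.
\end{gather*}
The processes $B,G$ are bounded. The variables $\sup|\bar X|$, $\sup|p|$ and $(\int q^2ds)^{1/2}$ are in $L^8$ (see Section \ref{bsde}), and $\sup\Gamma$ has all moments. Hence
\begin{equation}\label{AL2}
\E\Big[\|A_T\|^2+\int_t^T\|A(s)\|^2ds\Big]<\infty.
\end{equation}
Now regard $H$ as an abstract Hilbert space, and solve the $H$-valued linear equation with scalar coefficients
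\begin{equation}\label{R}
dR=(b_xR+b_{x'}N)ds+(\sigma_xR+\sigma_{x'}N)dW,\qquad R(t)=0,\qquad N=G+\wh R.
\end{equation}
Gronwall's lemma gives $\E[\|R(s)\|^2|\F^\alpha_T]\le C$. Therefore
\begin{equation}\label{N}
N(s)=1+\int_t^sD(u)\,du,\qquad D=B+\E[b_xR+b_{x'}N|\F^\alpha_T],\qquad\|D\|\le C.
\end{equation}
Finally, define the $\F^\alpha_t$-measurable trace class operator
\begin{equation}\label{K}
K=\E_t\Big[A_T\otimes N(T)+\int_t^TA(s)\otimes N(s)\,ds\Big].
\end{equation}
If $b,\sigma$ do not depend on $x'$, as in all our examples, then simply $\ell=f_{x'}$ and $N=G$.

\begin{lemma}\label{rep}
Under Assumptions 1 and 2, every spike before $t$ satisfies
\[
Y^{1,\e}(t)=p(t)X^{1,\e}(t)+KX^{1,\e}(t).
\]
\end{lemma}

\begin{proof}
Let $\xi=X^{1,\e}(t)$. The process $U(s)\xi+\langle R(s),\xi\rangle$ has conditional mean $\langle N(s),\xi\rangle$, so it solves \eqref{X1} on $[t,T]$. By uniqueness, $\wh X^{1,\e}(s)=\langle N(s),\xi\rangle$. Put
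\[
y=Y^{1,\e}-pX^{1,\e},\qquad z=Z^{1,\e}-qX^{1,\e}-p(\sigma_xX^{1,\e}+\sigma_{x'}\wh X^{1,\e}).
\]
It\^o's formula gives $-dy=(f_yy+f_zz+\ell\wh X^{1,\e})ds-z\,dW-dM$, with $y(T)=\Phi_{x'}\wh X^{1,\e}(T)$. So $\Gamma y+\int_t^\cdot\Gamma\ell\wh X^{1,\e}ds$ is a local martingale. Its supremum is integrable, and hence
\[
y(t)=\E\Big[\Gamma(T)\Phi_{x'}\langle N(T),\xi\rangle+\int_t^T\Gamma(s)\ell(s)\langle N(s),\xi\rangle ds\,\Big|\,\F_t\Big].
\]
Conditioning first on $\G$ gives $y(t)=K\xi$.
\end{proof}

If $b_x$ is $\mathbb F^\alpha$-adapted, then $G$, $R$ and $N$ are multiples of $1\in H$, and we recover the form \eqref{hwx}. For lower bounds we need enough spikes. They are supplied by the condition
\begin{equation}\label{C}
V=[-1,1],\quad\text{and on $[0,t]$:}\quad\bar v=0,\quad b=b_0(s,x,i)+v,\quad\sigma=\sigma(s,i).
\end{equation}

\begin{lemma}\label{width}
We have $e_n(t)\le\E\,\sv_{n+1}(K)$, even with statistics restricted as in Theorem \ref{rates}{\rm(i)}. Under \eqref{C}, we also have $e_n(t)\ge\frac12\E\,\sv_{n+1}(K)$.
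\end{lemma}

\begin{proof}
Fix $\delta>0$ and a dense sequence in the set of orthonormal $n$-tuples of $H$. Let $(\pi^1,\dots,\pi^n)$ be the first tuple whose orthogonal projection $\Pi$ satisfies $\|K-\Pi K\|\le\sv_{n+1}(K)+\delta$. This choice is $\F^\alpha_t$-measurable. Take $\pi^0=p(t)$ and $\phi^k=K^*\pi^k$. Lemma \ref{rep} gives \eqref{def} with $\rho=\sv_{n+1}(K)+\delta$.

Now assume \eqref{C} and take any $n$-term relation with $\E\rho<\infty$. Put $h=p(t)-\pi^0$ and $F=\operatorname{span}(\pi^1,\dots,\pi^n)\subset H$. Let $\zeta$ be $\F^W_u$-measurable for some $u<t$, with $|\zeta|\le1$. For the spike $v=\zeta$ on $[t-\e,t]$,
\[
\e^{-1}X^{1,\e}(t)=\frac\zeta\e\int_{t-\e}^t\exp\Big(\int_s^tb_x\Big)ds\longrightarrow\zeta\quad\text{uniformly as }\e\to0.
\]
So \eqref{def} and Lemma \ref{rep} give, almost surely,
\begin{equation}\label{dist}
\operatorname{dist}(h\zeta+K\zeta,F)\le\rho\|\zeta\|.
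\end{equation}
The multiples of countably many such $\zeta$ are dense in $H$. Fix a path of the chain for which \eqref{dist} holds for all of them. The map $\zeta\mapsto h\zeta+K\zeta$ is continuous from $H$ to $L^1$. The sum of $F$ and a closed ball of $H$ is closed in $L^1$, because the ball is weakly compact there. Hence $h\zeta\in H$ and \eqref{dist} holds for every $\zeta\in H$.

Suppose that $\{\rho+\delta\le|h|\le1/\delta\}$ has positive measure for some $\delta>0$. Since $\F^W_t$ is atomless, this set supports an orthonormal sequence $\zeta_j$. Then $K\zeta_j\to0$ in norm, $h\zeta_j\to0$ weakly, and $\|h\zeta_j\|\ge\rho+\delta$. As $F$ is finite-dimensional, this contradicts \eqref{dist}. Thus $|h|\le\rho$, and $\operatorname{dist}(K\zeta,F)\le2\rho\|\zeta\|$ for all $\zeta$. Therefore $\sv_{n+1}(K)\le2\rho$.
\end{proof}

\begin{remark}
The lower bound uses only spikes on $[t-\e,t]$ with $v$ fixed and $\e\to0$. It therefore survives if a term that is almost surely $o(\e)$ is added to the right side of \eqref{def}. The defect has order $\e$, which is the order at which a maximum principle is read off.
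\end{remark}

\section{Upper bounds}

\noindent\emph{Proof of Theorem \ref{rates}{\rm(i)} in case {\rm(A)}.}
The trace norm of $g\otimes h$ is $\|g\|\|h\|$. So \eqref{AL2}, \eqref{N} and \eqref{K} give
\begin{equation}\label{up0}
\E\sum_n\sv_n(K)<\infty.
\end{equation}
Let $I=1$, so that there is no average in \eqref{K}. Define $\mathbf D:H\to L^2(t,T)$, $\mathbf V$ on $L^2(t,T)$ and $\mathbf A:L^2(t,T)\to H$ by
\[
\mathbf D\xi=\langle D(\cdot),\xi\rangle,\qquad\mathbf V\varphi=\int_t^\cdot\varphi(s)\,ds,\qquad\mathbf A\varphi=\int_t^TA(s)\varphi(s)\,ds.
\]
The operators $\mathbf A,\mathbf D$ are Hilbert--Schmidt, and $\sv_n(\mathbf V)=2(T-t)/((2n-1)\pi)\le T/n$. By \eqref{N}, $K-\mathbf{AVD}$ has rank at most two. Hence $n\,\sv_{3n}(K)\le T\,\sv_n(\mathbf A)\,\sv_n(\mathbf D)$. The Cauchy--Schwarz inequality and monotonicity give
\begin{equation}\label{up1}
\sum_nn\,\sv_n(K)<\infty\qquad(I=1).
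\end{equation}
Lemma \ref{width} completes the proof. \qed

\medskip
In case (B), $A$ and $B$ are regular functions of $\bar X(t)$. Let $\wt H$ be the Hilbert space of locally absolutely continuous functions with
\[
\|g\|_{\wt H}^2=g(0)^2+\int_\R g'(x)^2(1+|x|)^{-6}dx<\infty.
\]
Define the $\F^\alpha_t$-measurable operator $S:\wt H\to H$ by $Sg=g(\bar X(t))$. The first lemma uses a classical partition argument (cf.\ \cite{BiS}). The second is proved in the Appendix.

\begin{lemma}\label{S}
In case {\rm(B)}, $\sv_n(S)\le C/n$ almost surely.
\end{lemma}

\begin{proof}
Change the variable to $u=\psi(x)=\int_0^x(1+|y|)^6dy$. The squared norm becomes $g(0)^2+\int g'(u)^2du$. Let $\mu$ be the conditional law of $\psi(\bar X(t))$. Since $\bar v$ is bounded, each conditional moment of $\bar X(t)$ is bounded. So the measures $\nu=(1+|u|)^2\mu$ and $\lambda=(1+|u|)^{-2}du$ have mass at most $C$. From $g(u)^2\le(1+|u|)\|g\|_{\wt H}^2$ we get $\|S\|\le C$.

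Cut $\R$ at $0$ and at the $n$-quantiles of $\nu$ and $\lambda$. There are at most $2n-1$ cut points, and every remaining open interval $O$ has $\nu(O),\lambda(O)\le C/n$. Let $g$ vanish at the cut points, and let $u_O$ be the endpoint of $O$ nearest to $0$. For $u\in O$,
\[
g(u)^2\le|u-u_O|\int_Og'^2\le(1+|u|)^2\lambda(O)\int_Og'^2.
\]
Hence $\int g^2d\mu\le C^2n^{-2}\|g\|_{\wt H}^2$ on a subspace of codimension at most $2n-1$. This gives $\sv_{2n}(S)\le C/n$.
\end{proof}

\begin{lemma}\label{reg}
In case {\rm(B)}, we have $A_T=S\wt A_T$, $A=S\wt A$ and $B=S\wt B$. Here $\wt A_T,\wt A,\wt B$ are $\mathbb F^\alpha$-adapted with values in $\wt H$, the pair $(\wt A_T,\wt A)$ satisfies \eqref{AL2} in $\wt H$, and $\|\wt B\|_{\wt H}\le C$.
\end{lemma}

\noindent\emph{Proof of Theorem \ref{rates}{\rm(i)} in case {\rm(B)}.}
Put $\wt G=1+\int_t^\cdot\wt B$, and define $\wt R,\wt N,\wt D,\wt K$ in $\wt H$ by \eqref{R}--\eqref{K}. Since $S$ is bounded and $\F^\alpha_t$-measurable, uniqueness in \eqref{R} gives $N=S\wt N$. So $K=S\wt KS^*$, and Lemma \ref{S} yields
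\[
\sv_{3n}(K)\le Cn^{-2}\sv_n(\wt K).
\]
The proofs of \eqref{up0} and \eqref{up1} use only \eqref{AL2}, \eqref{N} and \eqref{K}, so they apply to $\wt K$. Hence $\E\sum n^r\sv_n(K)<\infty$, and Lemma \ref{width} applies. \qed

\section{Lower bounds}

We prove Theorem \ref{rates}(ii), and may assume $a_1>0$. Put
\[
x_0=0,\qquad t_2=\frac{t_1+T}2,\qquad\omega=\frac{2\pi}{T-t_2}=\frac{2\pi}{t_2-t_1}.
\]
Every example satisfies \eqref{C} for $t\in[t_0,t_1]$. Since $\sv_{n+1}\ge\sv_{2n}$, it is enough by Lemma \ref{width} to prove
\begin{equation}\label{goal}
\E\,\sv_{2n}(K)\ge c\,a_n,\qquad n\ge1,\quad t\in[t_0,t_1].
\end{equation}

\subsection{The exponents $r=0$ and $r=1$}

One problem serves for all sequences. Take $\sigma=\Phi=0$, $\kappa=Te^{2T}$ and
\[
(b,f)=(v,\ \kappa|v|)\ \text{ on }[0,t_1],\qquad(b,f)=(vx,\ v\sin(x'+y))\ \text{ on }(t_1,T].
\]
Assumptions 1 and 2 hold. For a control $v$, put $\Xi=\E\int_0^{t_1}|v|ds$. Then $\E|X^v(s)|\le e^T\Xi$. For $s\ge t_1$ we have $\E|Y^v(s)|\le\int_s^T(e^T\Xi+\E|Y^v(u)|)du$, so $\E|Y^v(t_1)|\le\kappa\Xi$. Thus $J(v)=\kappa\Xi+\E Y^v(t_1)\ge0$. Every control that vanishes on $[0,t_1]$ has $X^v=Y^v=0$ and is optimal.

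Let $w_n=n^ra_n/\sum_jj^ra_j$. Choose independent $\F^W_{t_0}$-measurable variables $\nu,\theta$ such that $\PP(\nu=n)=w_n$ and $\theta$ is uniform on $\{0,\pi/2\}$.

If $I=1$, put $\chi_n=1$. If $I\ge2$, let $\tau$ be the first jump time after $t_1$. Given $\F^\alpha_{t_1}$ and $\{\tau\le t_2\}$, its distribution function is continuous, and so transforms $\tau$ into a uniform variable. Let $\chi_n$ be the $n$-th Rademacher function of this variable on $\{\tau\le t_2\}$, and $0$ elsewhere. Then $\E_t[\chi_n\chi_m]=0$ for $n\ne m$. Also $\E_t\chi_n^2\ge c$, because no state is absorbing.

Let $\delta=\min\{1/4,1/(2\omega)\}$. Define $\varphi=1$ on $[0,t_2]$ and
\[
\varphi(s)=1+\delta\chi_\nu\,\nu^{-r}\big[\sin\big(\nu^r\omega(s-t_2)+\theta\big)-\sin\theta\big],\qquad s\in(t_2,T].
\]
Then $\varphi\ge1/2$ and $|\varphi'|\le1/2$, so $\bar v=\varphi'/\varphi$ is admissible and optimal. Along it, $b_x=f_{x'}=f_y=\bar v$. Hence $U=\Gamma=N=\varphi$ and $A=\varphi'$, and
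\[
K=\E_t\int_{t_2}^T\varphi'(s)\otimes\varphi(s)\,ds.
\]
Since $\int_{t_2}^T\varphi'=0$, the kernel of $K$ at the values $(n,\theta)$, $(m,\theta')$ of $(\nu,\theta)$ equals
\[
\frac{\delta^2\E_t[\chi_n\chi_m]}{m^r}\int_0^{2\pi}\cos(n^ru+\theta)\sin(m^ru+\theta')\,du
=\one_{\{n=m\}}\frac{\pi\delta^2\E_t\chi_n^2}{n^r}\sin(\theta'-\theta).
\]
The terms with $n\ne m$ vanish because of the integral when $r=1$, and because of the expectation when $r=0$. So $K$ is an orthogonal sum of $2\times2$ blocks. The $n$-th block has the double singular value $\frac12\pi\delta^2w_nn^{-r}\E_t\chi_n^2\ge c\,a_n$. This proves \eqref{goal}.

\subsection{Preparations for $r=2$ and $r=3$}

Write $c_k(g)$ for the Fourier coefficients of a $2\pi$-periodic function $g$. We use the theorem of de Leeuw, Kahane and Katznelson \cite{dLKK}: \emph{for every $(\gamma_k)\in\ell^2(\mathbb Z)$ there is a continuous $2\pi$-periodic complex function $F$ with $|c_k(F)|\ge|\gamma_k|$ for all $k$.}

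Choose $F$ with $|c_n(F)|^2\ge n^ra_n$ for $n\ge1$, and put $g_0(y)=2\delta\operatorname{Re}(e^{\mathrm iy}F(3y))$. The frequencies of $e^{\mathrm iy}F(3y)$ are $1$ modulo $3$, and those of its conjugate are $2$ modulo $3$. So $g_0$ has mean zero and $c_{3n+1}(g_0)=\delta c_n(F)$. Let $g_j\in C^j$ be the successive periodic primitives of $g_0$ with mean zero. Fix $\delta>0$ so small that $|g_1|,|g_2|\le1/2$. Then $|c_k(g_j)|=|c_k(g_0)|/|k|^j$ for $k\neq0$, and
\begin{equation}\label{four}
|c_k(g_0)|^2/|k|^r\ge c\,a_n\qquad\text{for }k=\pm(3n+1).
\end{equation}

Both remaining examples have the form
\[
\sigma=\one_{[0,t_0]}(s),\qquad b=b_0(s,x,i)+v,\qquad f=f_0(s,x,x')+\kappa|v|,
\]
where $b_0=f_0=0$ on $[0,t_1]$, and $b_0,f_0,\Phi$ have bounded first and second derivatives. Let $\bar v=0$. Gronwall's lemma gives $|X^v-\bar X|\le C\int_0^T|v|ds$, so
\[
J(v)-J(0)\ge(\kappa-C)\,\E\int_0^T|v|\,ds.
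\]
For large $\kappa$, the zero control is therefore the only optimal control. We have $\Gamma=1$, and $\bar X(t)=W(t_0)$ for $t\in[t_0,t_1]$. So $K$ is given by a bounded kernel $k(x,x')$ with respect to the law of $W(t_0)$.

Let $\psi_1,\psi_2$ be $C^1$ diffeomorphisms of $\R$, and let $K'$ be the operator on $L^2(0,2\pi)$ with kernel $k(\psi_1(y),\psi_2(y'))$. The densities of $\psi_j^{-1}(W(t_0))$ are bounded above and away from zero on $[0,2\pi]$. So $K'$ is obtained by composing $K$ with two bounded deterministic operators, and
\begin{equation}\label{transfer}
\sv_n(K)\ge c\,\sv_n(K').
\end{equation}

\subsection{The exponent $r=3$}

Here $I=1$. The map $h=\id+g_3$ is a $C^3$ diffeomorphism. Take $\Phi=0$, take $b_0=f_0=0$ on $[0,t_2]$, and on $(t_2,T]$ put
\[
b_0=\omega\,h'(h^{-1}(x)),\qquad f_0=\int_0^{x+x'-m(s)}g_1(h^{-1}(u))\,du,
\]
where $m(s)=\E\bar X(s)$ is the bounded function determined by $b_0$ and $\sigma$. Both $b_0$ and $f_0$ are $C^2$ with bounded first and second derivatives. With $y=h^{-1}(W(t_0))$ and $u=\omega(s-t_2)\in(0,2\pi]$, we get
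\[
\bar X(s)=h(y+u),\qquad N(s)=U(s)=\frac{1+g_2(y+u)}{h'(y)},\qquad A(s)=g_1(y+u).
\]
Since $g_1$ has mean zero,
\[
k(h(y),h(y'))=\frac1{\omega h'(y')}\int_0^{2\pi}g_1(y+u)\,g_2(y'+u)\,du.
\]
The factor $1/h'$ lies between $2/3$ and $2$. The integral is a convolution kernel with singular values $4\pi^2|c_j(g_1)c_j(g_2)|=4\pi^2|c_j(g_0)|^2/|j|^3$, $j\ne0$. Now \eqref{four} and \eqref{transfer} give \eqref{goal}.

\subsection{The exponent $r=2$}

Here $I\ge2$. In the previous example, time translated the population through a period. Now the chain does so, which saves one derivative. Put
\[
h_s=\id+\frac{s-t_2}{T-t_2}\,g_2\quad(t_2\le s\le T),\qquad h=h_T,\qquad m(u)=\E\,h(W(t_0)+u).
\]
These maps are $C^2$, with first derivatives in $[1/2,3/2]$ and bounded second derivatives. Take $f_0=0$ and
\begin{gather*}
b_0=\omega\one_{\{i=1\}}\ \text{ on }(t_1,t_2],\qquad b_0=\frac{g_2(h_s^{-1}(x))}{T-t_2}\ \text{ on }(t_2,T],\\
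\Phi(x,x')=g_2\big(\tfrac12h^{-1}(x)+\tfrac12m^{-1}(x')\big).
\end{gather*}
These functions are $C^2$ in $(x,x')$ with bounded first and second derivatives. Let $y=W(t_0)$ and $\gamma=\omega\int_{t_1}^{t_2}\one_{\{\alpha(s)=1\}}ds$. Then $\bar X(T)=h(y+\gamma)$ and $\wh{\bar X}(T)=m(\gamma)$, so
\[
N(T)=1+g_1(y+\gamma),\qquad A_T=\frac{g_1(y/2+\gamma)}{2m'(\gamma)}.
\]
Use \eqref{transfer} with $\psi_1(y)=2y$ and $\psi_2=\id$. For real $\varphi\in L^2(0,2\pi)$ with mean zero,
\[
\langle K'\varphi,\varphi\rangle=\E_t\Big[\frac1{2m'(\gamma)}\Big(\int_0^{2\pi}g_1(y+\gamma)\varphi(y)\,dy\Big)^2\Big].
\]
Given $\F^\alpha_{t_1}$ and $\alpha(t_1)=1$, the paths with exactly one jump in $(t_1,t_2]$ give $\gamma$ a density bounded away from zero on $(0,2\pi)$. Parseval's identity therefore yields
\[
\langle K'\varphi,\varphi\rangle\ge c\,\PP(\alpha(t_1)=1|\F^\alpha_t)\sum_{j\ne0}\frac{|c_j(g_0)|^2}{j^2}|c_j(\varphi)|^2.
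\]
Apply this on the $2n$-dimensional space with frequencies $\pm4,\pm7,\dots,\pm(3n+1)$. By \eqref{four},
\[
\sv_{2n}(K')\ge c\,a_n\,\PP(\alpha(t_1)=1|\F^\alpha_t).
\]
Irreducibility gives $\PP(\alpha(t_1)=1)>0$, and \eqref{goal} follows. This completes the proof of Theorem \ref{rates}. \qed

\section{Additive noise case}

We prove Theorem \ref{exact}. Let $\cE_\tau$ be the span of $1$ and of the products
\begin{equation}\label{word}
P^{i_1}_{u_1}\cdots P^{i_k}_{u_k}\id,\qquad u_j\ge0,\quad u_1+\dots+u_k\le\tau.
\end{equation}
Then $\cE=\bigcup_\tau\cE_\tau$. Since the noise is additive, the flow has bounded first and second derivatives in the initial point. So every element of $\cE$ is $C^2$ with bounded first and second derivatives. For such functions, It\^o's formula gives $\partial_uP^i_ug=P^i_u\cL_ig$ pointwise. Hence a finite-dimensional space of them is invariant under $(P^i_u)_{u\ge0}$ if and only if it is invariant under $\cL_i$, and then $P^i_u=e^{u\cL_i}$ on it.

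Let $m_s$ be the product \eqref{word} formed with the successive states and holding times of $\alpha$ on $[t,s]$. The Markov property and differentiation of the flow give
\begin{equation}\label{ms}
\E[\bar X(s)|\G]=m_s(\bar X(t)),\qquad N(s)=m_s'(\bar X(t)).
\end{equation}

\noindent\emph{Proof of {\rm(i)}.}
Let $1,g_1=\id,g_2,\dots,g_d$ be a basis of $\cE$. Put $g=(g_1,\dots,g_d)^\top$ and $\mathbf e=(1,0,\dots,0)^\top$. There are matrices $\Theta_i$ such that $\cL_ig-\Theta_ig$ is constant. Let $\Psi'=\Theta_{\alpha(s)}\Psi$, with $\Psi(t)$ the identity matrix. Then $m_s'=\mathbf e^\top\Psi(s)g'$. Let $\pi=(\pi^1,\dots,\pi^d)^\top$ solve
\[
-d\pi=\big(\Theta_{\alpha(s-)}^\top\pi+f_y\pi+f_z\zeta+f_{x'}\mathbf e\big)ds-\zeta\,dW-dM,\qquad\pi(T)=\Phi_{x'}\mathbf e.
\]
It\^o's formula for $\Gamma\Psi^\top\pi$ gives
\[
\pi(t)=\E\Big[\Gamma(T)\Phi_{x'}\Psi(T)^\top\mathbf e+\int_t^T\Gamma f_{x'}\Psi^\top\mathbf e\,ds\,\Big|\,\F_t\Big].
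\]
By \eqref{K}, \eqref{ms} and Lemma \ref{rep}, we obtain the exact relation
\[
Y^{1,\e}(t)=p(t)X^{1,\e}(t)+\sum_{k=1}^d\pi^k(t)\,\E_t\big[g_k'(\bar X(t))X^{1,\e}(t)\big].
\]

\noindent\emph{Proof of {\rm(ii)}.}
Let $X=X^v$ and $\Delta=X-\bar X$. Then $|\Delta(s)|\le C\int_0^s|v|du$, and $\Delta,\wh X$ are bounded. At each time $s$,
\[
\E(\bar X-\wh{\bar X})^2\le\E(\bar X-\wh X)^2\le\E(X-\wh X)^2+C\,\E[(1+|X|)|\Delta|].
\]
For $u\le s$ we have $\E[1+|X(s)|\,|\F_u]\le C(1+|X(u)|)$. Hence
\[
J(v)-J(0)\ge(\kappa-C)\,\E\int_0^T|v|\sqrt{1+X^2}\,ds,
\]
and $0$ is the only optimal control for large $\kappa$.

Condition \eqref{C} holds. By Lemma \ref{width}, it suffices to show that $\operatorname{rank}K\ge d$ almost surely. Fix the chain up to time $t$, and suppose that $K$ has rank $n<\infty$. Let $\mu$ be the conditional law of $\bar X(t)$, and write $g^\circ=g-\int g\,d\mu$. By \eqref{ms}, $K$ has the continuous kernel
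\[
k(x,y)=-2\,\E_t\int_t^Tm_s^\circ(x)\,m_s'(y)\,ds
\]
with respect to $\mu$. Since $\mu$ has full support (Remark \ref{supp}), the functions $k(x,\cdot)$, $x\in\R$, span a space of dimension at most $n$. The same holds for their $\mu$-centred primitives. So for any points $x_1,\dots,x_l$, the Gram matrix
\[
\Big(\E_t\int_t^Tm_s^\circ(x_j)\,m_s^\circ(x_{j'})\,ds\Big)_{j,j'\le l}
\]
has rank at most $n$.

A vector $\lambda$ in its null space satisfies $\sum_j\lambda_jm_s^\circ(x_j)=0$ for almost every $s$ and almost every future path. For any sequence of allowed transitions from $\alpha(t)$, the holding times on $[t,s]$ have a positive density under $ds\otimes\PP$ on the simplex $\{u_j>0,\ \sum u_j<T-t\}$. The products \eqref{word} and their $\mu$-means are continuous on the closed simplex. By irreducibility, every sequence of states becomes an allowed one after inserting states with zero holding time. Thus $\sum_j\lambda_jg^\circ(x_j)=0$ for every $g\in\cE_{T-t}$. The vectors $(g^\circ(x_j))_j$ therefore span at most $n$ dimensions. As the points are arbitrary, $\dim\cE_{T-t}\le n+1$.

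The spaces $\cE_\tau$ increase with $\tau$, so they coincide for all $\tau$ in some interval $(0,2\tau_0]$. For $u\le\tau_0$ we get $P^i_u\cE_{\tau_0}\subset\cE_{2\tau_0}=\cE_{\tau_0}$. The semigroup property extends this to all $u$. Hence $\cE=\cE_{\tau_0}$ and $d\le n$.

\medskip
\noindent\emph{Proof of {\rm(iii)}.}
If $\beta$ is affine, the span of $1$ and $\id$ is invariant, so $d=1$. Conversely, let $d<\infty$. Then $\beta=\cL_1\id-c_1$ belongs to $\cE$. Moreover $\cE$ is invariant under some nonzero difference $\cL_i-\cL_j$, which has constant coefficients and order one or two. By the Cayley--Hamilton theorem, $\beta$ solves a nontrivial linear differential equation with constant coefficients. So $\beta$ is an exponential polynomial. As $\beta'$ is bounded, $\beta$ is an affine function plus a finite sum of terms $z_\lambda e^{\mathrm i\lambda x}$ with real $\lambda\ne0$.

Suppose that this sum is not zero. Since $\beta$ is real, its largest frequency $\lambda$ is positive. By induction on $k\ge1$, the function $\cL_1^k\id$ is an exponential polynomial whose part of largest frequency is
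\[
(k-1)!\,(\mathrm i\lambda)^{k-1}z_\lambda^k\,e^{\mathrm ik\lambda x}.
\]
These functions lie in $\cE$ and are linearly independent, which contradicts $d<\infty$.

\medskip
\noindent\emph{Proof of {\rm(iv)}.}
We have $\cL_i\id=\sigma_i^2\tanh$ and $\cL_i\tanh=0$. So $\cE$ is spanned by $1$, $\id$ and $\tanh$. \qed

\section{Concluding remarks}

i) Each power of $n$ in Theorem \ref{rates} has its own source. The operator $K$ is always of trace class, which gives one power. Without switching it factors, up to rank two, through integration in time, which gives a second. Averaging over the future of the chain keeps the first and can destroy the second. In case (B), regularity in each of the two space variables gives one more.

ii) The lower bounds concern the pathwise relation and the finite adjoint systems built on it. They do not rule out a maximum principle without Assumption 3 whose adjoint equation contains mean-field terms.

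iii) The examples of Section 5 have time-dependent coefficients and degenerate noise, and in case (A) the optimal control is not unique. Theorem \ref{exact} shows that $e_n(t)$ can be positive for all $n$ and $t$ with smooth, time-homogeneous, nondegenerate dynamics and a unique optimal control. We have not determined the rate of decay in that smaller class.

\section{Appendix}

\subsection{An estimate for linear BSDEs}\label{bsde}

A BSDE with an orthogonal martingale, a driver that is Lipschitz in $(y,z)$ and square integrable data has a unique square integrable solution \cite[Section 5]{EPQ}. Consider
\[
-dy=(\mu_1y+\mu_2z+F)ds-z\,dW-dM
\]
with bounded $\mu_1,\mu_2$, and put $\Xi=|y(T)|+\int|F|ds$. The standard estimate is, for $\gamma\ge2$,
\begin{equation}\label{Lp}
\E\Big[\sup|y|^\gamma+\Big(\int z^2ds\Big)^{\gamma/2}\Big]\le C\,\E\,\Xi^\gamma.
\end{equation}
Indeed, the linear representation of $y$ and H\"older's inequality give $|y(s)|\le C\,\E[\Xi^{3/2}|\F_s]^{2/3}$, and Doob's inequality bounds $\sup|y|$. It\^o's formula for $y^2$ and the Burkholder--Davis--Gundy inequality then bound $\int z^2ds+[M]_T$. By linearization, \eqref{Lp} also applies to Lipschitz BSDEs and to differences of their solutions.

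\subsection{Proof of Lemma \ref{reg}}

The processes $\bar v$ and $\wh{\bar X}$ are bounded and $\mathbb F^\alpha$-adapted. Freeze them in the coefficients, and start the state from $x$ at time $t$. This defines $X^x,Y^x,Z^x,U^x,\Gamma^x,p^x,q^x,\ell^x$. By uniqueness, these are functionals of $\alpha$ and of the increments of $W$ after $t$. Put
\begin{gather*}
\wt A_T(x)=\E[\Gamma^x(T)\Phi^x_{x'}|\F^\alpha_T],\qquad\wt A(s)(x)=\E[\Gamma^x(s)\ell^x(s)|\F^\alpha_T],\\
\wt B(s)(x)=\E[b^x_x(s)U^x(s)|\F^\alpha_T].
\end{gather*}

Let $\Delta$ denote the difference between two starting points $x,y$, and let $w=1+|x|+|y|$. The bounds below hold in every $L^\gamma$. They refer to the supremum in time for $X,Y,U,\Gamma,p$, and to the $L^2(t,T)$ norm for $Z,q,\ell$ and the gradient $Df$.

Forward estimates and \eqref{Lp} give
\[
U^x,\Gamma^x=O(1),\qquad X^x,p^x,q^x,\ell^x=O(w),\qquad\Delta X,\Delta U=O(|x-y|).
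\]
Since $f_x$ and $\Phi_x$ grow linearly, \eqref{Lp} gives $\Delta Y,\Delta Z=O(w|x-y|)$. The Hessian of $f$ is bounded, so $\Delta Df$ and then $\Delta\Gamma$ are $O(w|x-y|)$.

The pair $(\Delta p,\Delta q)$ solves a linear BSDE with bounded coefficients and terminal value $O(|x-y|)$. Its source is at most
\[
C(|\Delta X|+|\Delta Df|)(1+|p^y|+|q^y|).
\]
The Cauchy--Schwarz inequality in time and \eqref{Lp} give $\Delta p,\Delta q=O(w^2|x-y|)$. Finally,
\[
|\Delta\ell|\le C\big[|\Delta Df|(1+|p^y|)+|\Delta X|(|p^y|+|q^y|)+|\Delta p|+|\Delta q|\big].
\]
It follows that
\[
\E\Big[|\Delta(\Gamma(T)\Phi_{x'})|^2+\int_t^T|\Delta(\Gamma\ell)|^2ds\Big]\le Cw^4|x-y|^2.
\]

Thus $x\mapsto(\wt A_T(x),\wt A(\cdot)(x))$ is a locally Lipschitz map into the Hilbert space $L^2(\Omega)\times L^2([t,T]\times\Omega)$. It is the integral of its derivative, whose norm is at most $C(1+|x|)^2$. Since $\int(1+|x|)^{4-6}dx<\infty$, Fubini's theorem gives $\wt H$-valued versions that satisfy \eqref{AL2}. The estimates for $U^x$, $\Delta X$ and $\Delta U$ also hold conditionally on the chain. So $\wt B(s)$ is bounded and Lipschitz in $x$ with deterministic constants, and $\|\wt B\|_{\wt H}\le C$.

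It remains to substitute $x=\bar X(t)$. Let $\vartheta$ be $\F_t$-measurable with finitely many values. The solution started from $\vartheta$ is obtained by pasting the solutions above. These solutions, together with $\alpha$, are independent of $\F^W_t$. Hence $\E[\Gamma^\vartheta(s)\ell^\vartheta(s)|\G]=\wt A(s)(\vartheta)$, and likewise for $\wt A_T$ and $\wt B$. Let $\vartheta\to\bar X(t)$ almost surely and in every $L^\gamma$. The left sides converge by the same stability estimates, applied with H\"older's inequality to random starting points. The right sides converge by continuity in $x$. Therefore $A=S\wt A$, $A_T=S\wt A_T$ and $B=S\wt B$. \qed

\end{document}
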